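\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\op}[1]{\|#1\|_\infty}

\title{Exact spectral norm rates for noisy matrix completion under arbitrary sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation in spectral norm of a bounded $m_1\times m_2$ matrix from $n<m_1m_2$ noisy entries, drawn from a known distribution $\Pi$. We impose no condition on $\Pi$, and the noise only needs a finite variance. For every $\Pi$, we determine the minimax rate over bounded matrices up to absolute constants. It is given by an explicit variational formula and is attained in polynomial time. The same rate is optimal for every rank $r\ge1$ when $\Pi$ is bounded from below by a constant multiple of the uniform distribution. It is also optimal for every rank when $\Pi$ is monotone and the noise is not small. In particular, we remove from the bound of Lounici (2011) the incoherence condition, the upper bound on the sampling probabilities, the exponential moments and the logarithmic factor. The main tool is a concentration inequality for trimmed sums of heavy-tailed random matrices with an inhomogeneous variance profile.
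\end{abstract}

\noindent\textbf{Keywords:} matrix completion, spectral norm, minimax rate, non-uniform sampling, regularization of random matrices.

\section{Introduction}

Let $(X_k,Y_k)$, $k=1,\dots,n$, be i.i.d.\ pairs such that
\begin{equation}\label{model}
Y_k=\mathrm{tr}(X_k^\top A_0)+\xi_k .
\end{equation}
Here $A_0=(a_0(i,j))\in\mathbb R^{m_1\times m_2}$ is unknown. The matrix $X_k$ has a single nonzero entry, equal to one, in a random cell $\omega_k=(i_k,j_k)$. The law $\Pi=(\pi_{ij})$ of this cell is known, and some $\pi_{ij}$ may vanish. We assume throughout that, for known $a>0$ and $\sigma\ge0$,
\begin{equation}\label{moments}
\max_{i,j}|a_0(i,j)|\le a,\qquad \E(\xi_k\mid X_k)=0,\qquad \E(\xi_k^2\mid X_k)\le\sigma^2 .
\end{equation}
The loss is the spectral norm $\op{\cdot}$. We put $m=m_1+m_2$, $M=m_1\vee m_2$ and $\tau=\sqrt{\sigma^2+a^2}$. The letters $c,C$ denote positive absolute constants.

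\medskip
\textbf{Example 1: Sampling bounded from below.} Suppose that $\pi_{ij}\ge c_1/(m_1m_2)$ for all $i,j$. This includes uniform sampling.

\medskip
\textbf{Example 2: Monotone sampling.} Suppose that, after reordering rows and columns, $\pi_{ij}$ is nondecreasing in $i$ and in $j$. Every product distribution is monotone, however unbalanced its marginals.

\medskip
\textbf{Example 3: Block sampling.} Suppose that the matrix $(\pi_{ij})$ has at most $r$ distinct rows and at most $r$ distinct columns. Whole blocks may be unobserved.

\medskip
Koltchinskii, Lounici and Tsybakov \cite{KLT} bounded the spectral norm error of a nuclear-norm penalized estimator under uniform sampling. Lounici \cite[Theorem 2]{L} extended their bound to certain non-uniform $\Pi$. At confidence level $1-e^{-t}$, its leading term is
\begin{equation}\label{old}
\tau\sqrt{m_1m_2}\sqrt{\frac{M(t+\log m)}{n}} .
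\end{equation}
The result requires sub-exponential noise and an incoherence condition depending on $r\ge\mathrm{rank}(A_0)$. That condition keeps $\Pi$ very close to uniform. Applied to the sum and the difference of two basis matrices, it gives $\pi_{\max}/\pi_{\min}\le1+4/(11r)$. The lower bound proved in \cite{L} is of order $(\sigma\wedge a)\sqrt{m_1m_2M/n}$. (Its statement carries a further factor $\sqrt r$, which the proof does not give.)

We use the following procedure. Choose a set $S$ of cells with positive probability and a level $L>0$, and put
\begin{equation}\label{zk}
z_k=\frac{Y_k\one\{\omega_k\in S\}}{nL\pi_{\omega_k}} .
\end{equation}
Observation $k$ is \emph{kept} if
\begin{equation}\label{trim}
\sum_{l:\ i_l=i_k,\ |z_l|\le|z_k|}z_l^2\le1
\qquad\text{and}\qquad
\sum_{l:\ j_l=j_k,\ |z_l|\le|z_k|}z_l^2\le1 .
\end{equation}
Thus each row and each column loses its largest observations until its sum of squares is at most one. The basic estimator, which is computed by sorting, is
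\begin{equation}\label{est}
\hat A_{S,L}=L\sum_{k\text{ kept}}z_kX_k .
\end{equation}

To describe the rate, call a row or a column a \emph{line}, and let $\one_S$ be the indicator matrix of $S$. Set $v_\omega=\tau^2/(n\pi_\omega)\in(0,\infty]$ and
\[
B(S)=a\op{\one_{S^c}},\qquad
V(S)=\max_{\text{lines }\ell}\Big(\sum_{\omega\in S\cap\ell}v_\omega\Big)^{1/2}.
\]
Our main result is that, for every $\Pi$ and every $n<m_1m_2$, the minimax rate under (\ref{moments}) is, up to absolute constants,
\begin{equation}\label{Phi}
\Phi=\min_S\{B(S)+V(S)\}.
\end{equation}
So $\Phi$ is the best possible bound that does not depend on the rank. In Example 1, and in Example 2 with $\sigma\ge a$, it cannot be improved even for matrices of rank one. In Example 3 with $\sigma\ge a$, it cannot be improved for rank $r$. In Example 1 our bound is smaller than (\ref{old}) by the factor $\sqrt{\log m}$, for all $n$ and $t$. Our lower bound there has $\sigma\vee a$ in place of $\sigma\wedge a$.

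The closest later results come from robust mean estimation, applied to the matrices $Y_kX_k/\pi_{\omega_k}$. Minsker's estimator \cite{Min} gives the order $V(S)\sqrt{t+\log m}$, with $S$ the set of all cells. Catoni and Giulini \cite[Proposition 4.2]{CG} give $\tau\sqrt{(m+t)/(n\pi_{\min})}$. Hence a bound without logarithm in Example 1, with a better dependence on $t$ than ours, already follows from \cite{CG}. Their estimator is defined through a supremum of a non-concave function over pairs of unit vectors. Both bounds can be trivial for distributions under which consistent estimation is possible; see the end of Section \ref{S4}.

Other work concerns different losses. For the Frobenius norm, Liu and Weng \cite{LW} removed the logarithm from the bounds of Klopp \cite{Klo} using the inequalities of \cite{BrvH}. They do not need to know $\Pi$. They assume balanced marginals and $n\gtrsim(m_1\wedge m_2)\log^4m$, and their bounds depend on $\pi_{\min}$. Strongly non-uniform sampling is treated in \cite{FNPPW} for weighted losses, and in \cite{XYC} for the entrywise loss under monotone sampling. We know of no earlier determination of the spectral norm rate for each $\Pi$.

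Trimming heavy lines goes back to Feige and Ofek \cite{FO}, and was used for uniform matrix completion in \cite{KMO}. It was developed for random graphs in \cite{LLV}, and for centered i.i.d.\ entries with finite variance in \cite{RV,JSS}. These bounds are expressed through the largest variance of an entry. Bounds through line sums of variances \cite{BvH,BBK} need the entries themselves to be small. Proposition \ref{conc} below is expressed through line sums and assumes only second moments.

Section \ref{S2} gives a dual description of $\Phi$. Section \ref{S3} contains an oracle inequality for (\ref{est}). Section \ref{S4} derives the rates and states the lower bounds. The remaining proofs are in Section \ref{S5}.

\section{Tools and preliminary result}\label{S2}

We write $\|\cdot\|_q$ for the Schatten $q$-norm, $|\cdot|_2$ for the Euclidean norm, $\circ$ for the entrywise product and $J$ for the all-ones matrix. Three standard facts will be used.

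First, if $|A_{ij}|\le A'_{ij}$ for all $i,j$, then $\op A\le\op{A'}$, and $A'$ has nonnegative leading singular vectors. Second, by \emph{Schur's test}, a nonnegative matrix $A$ has $\op A\le\rho$ whenever $Ay\le\rho x$ and $A^\top x\le\rho y$ coordinatewise for some positive vectors $x,y$. In particular, $\op A$ is at most the largest line sum of $A$. Third, a continuous convex-concave function on a product of compact convex sets satisfies $\min\max=\max\min$ \cite{Sion}.

Let $\mathcal W$ be the set of $w\in[0,1]^{m_1\times m_2}$ that vanish where $\Pi$ vanishes. With the convention $0\cdot\infty=0$, define on $\mathcal W$ the convex function
\[
f(w)=a\op{J-w}+\max_\ell\Big(\sum_{\omega\in\ell}w_\omega^2v_\omega\Big)^{1/2}.
\]
Call $H\in[0,a]^{m_1\times m_2}$ \emph{column-admissible} if
\begin{equation}\label{adm}
\sum_iH_{ij}^2/v_{ij}\le1\qquad\text{for every }j .
\end{equation}
Define \emph{row-admissible} symmetrically, and call $H$ \emph{admissible} if it has either property. Let $\Lambda$ be the largest spectral norm of an admissible matrix.

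Part (ii) of the next result is an analogue, for the spectral norm, of Donoho's duality between linear estimators and the modulus of continuity of a linear functional \cite{Don}.

\begin{proposition}\label{dual}
\begin{enumerate}
\item[(i)] If $w\in\mathcal W$ and $S=\{\omega:w_\omega\ge1/2\}$, then $B(S)+V(S)\le2f(w)$. Moreover $\min f\le\Phi\le2\min f$.
\item[(ii)] We have $\Lambda\le\Phi\le6\Lambda$.
\item[(iii)] If $n\le m_1m_2$, then $\Phi\ge a\sqrt m/3$.
\item[(iv)] Let $\pi_{ij}$ be nondecreasing in $i$ and $j$, and put
\[
\Psi^2=\max_i\sum_j\min(a^2i,v_{ij})\ \vee\ \max_j\sum_i\min(a^2j,v_{ij}).
\]
Then $\Psi\le\Phi\le3\Psi$, and some admissible matrix of rank one has norm $\Psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Entrywise, $\one_S\le2w$ and $\one_{S^c}\le2(J-w)$. Also $f(\one_S)=B(S)+V(S)$ whenever $V(S)<\infty$.

(ii) Let $H$ be column-admissible and $V(S)<\infty$. For unit vectors $x,y$,
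\[
x^\top(H\circ\one_S)y\le\Big(\sum_{(i,j)\in S}x_i^2v_{ij}\Big)^{1/2}
\Big(\sum_{(i,j)\in S}y_j^2H_{ij}^2/v_{ij}\Big)^{1/2}\le V(S).
\]
Also $\op{H\circ\one_{S^c}}\le B(S)$. The row-admissible case is symmetric, so $\Lambda\le\Phi$.

For the converse, let $\alpha$ be a probability vector in $\mathbb R^{m_1}$ and put $u_i=\sqrt{\alpha_i}$. Define $F(w,\alpha)=\sum_jF_j$, where
\[
F_j=\Big(a\sum_iu_i(1-w_{ij})\Big)^2+\sum_iu_i^2w_{ij}^2v_{ij}.
\]
The function $F$ is continuous, and convex in $w\in\mathcal W$. It is concave in $\alpha$, being a nonnegative combination of the functions $\sqrt{\alpha_i\alpha_{i'}}$.

Fix $\alpha$. We construct, column by column, $w\in\mathcal W$ and a column-admissible $H$ such that
\begin{equation}\label{col}
F_j\le\Big(\sum_iu_iH_{ij}\Big)^2 .
\end{equation}
On rows with $u_i=0$, set $w_{ij}=H_{ij}=0$. On the other rows, set $H_{ij}=\min(a,su_iv_{ij})$, where $s>0$ depends on $j$. The sum in (\ref{adm}) is continuous in $s$ and tends to zero with $s$.

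If this sum stays below one for all $s$, take $s$ so large that $H_{ij}=a$ whenever $u_i>0$, and take $w_{ij}=0$. Then (\ref{col}) is an equality. Otherwise, choose $s$ for which the sum equals one, and take $w_{ij}=H_{ij}/(su_iv_{ij})\in[0,1]$. Then
\[
\sum_iu_i^2w_{ij}^2v_{ij}=s^{-2},\qquad \sum_iu_iw_{ij}H_{ij}=s^{-1}.
\]
When $u_i>0$ and $w_{ij}<1$, we have $H_{ij}=a$. Therefore
\[
a\sum_iu_i(1-w_{ij})+s^{-1}=\sum_iu_iH_{ij},
\]
and (\ref{col}) follows.

Summing (\ref{col}) over $j$ gives $\min_wF(w,\alpha)\le|H^\top u|_2^2\le\Lambda^2$. By the minimax theorem, a single $w\in\mathcal W$ has $F(w,\alpha)\le\Lambda^2$ for all $\alpha$. As $J-w$ is nonnegative, this yields
\[
a\op{J-w}\le\Lambda,\qquad\max_i\sum_jw_{ij}^2v_{ij}\le\Lambda^2 .
\]
Exchanging rows and columns, we get $w'$ with the same properties for column sums. The entrywise minimum $w''$ of $w$ and $w'$ satisfies $J-w''\le(J-w)+(J-w')$. Hence $f(w'')\le3\Lambda$, and (i) gives $\Phi\le6\Lambda$.

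(iii) Some line has $M$ cells and probability at most $M/(m_1m_2)$. If at least half of its cells lie outside $S$, then $B(S)\ge a\sqrt{M/2}$. Otherwise the Cauchy--Schwarz inequality gives
\[
V(S)^2\ge\frac{\tau^2}{n}\cdot\frac{(M/2)^2m_1m_2}{M}\ge\frac{a^2M}4 .
\]
Thus $\Phi\ge a\sqrt M/2\ge a\sqrt m/3$.

(iv) The numbers $v_{ij}$ are nonincreasing in $i$ and $j$. For each $s\le m_1$, the rank one matrix
\[
H_{ij}=\one\{i\le s\}\min\big(a,\sqrt{v_{sj}/s}\big)
\]
is therefore column-admissible, and $\op H^2=\sum_j\min(a^2s,v_{sj})$. Together with the symmetric construction and (ii), this proves the last claim and $\Psi\le\Phi$.

Now take $S=\{(i,j):v_{ij}\le a^2(i\wedge j)\}$, so that $V(S)\le\Psi$. If $v_{ij}>a^2i$, then $v_{ij'}>a^2i$ for all $j'\le j$, whence $a^2ij\le\Psi^2$. The same conclusion holds if $v_{ij}>a^2j$. So $S^c\subset\{ij\le\rho^2\}$ with $\rho=\Psi/a$. Since $\sum_{j\le\rho^2/i}j^{-1/2}\le2\rho\,i^{-1/2}$, Schur's test with $x_i=i^{-1/2}$, $y_j=j^{-1/2}$ gives $B(S)\le2\Psi$.
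\end{proof}

\section{General oracle inequalities for the spectral norm}\label{S3}

The stochastic error of (\ref{est}) is controlled by the following inequality, proved in Section \ref{S5}. The variables in it need not be centered, symmetric or bounded.

\begin{proposition}\label{conc}
Let $(\omega_k,z_k)$, $k\le n$, be i.i.d.\ pairs consisting of a cell and a real random variable, and let $X_k=\one_{\{\omega_k\}}$. Suppose that the numbers $b_\omega=n\E[z_1^2\one\{\omega_1=\omega\}]$ satisfy
\begin{equation}\label{b}
\max_\ell\sum_{\omega\in\ell}b_\omega\le\frac1{200},\qquad\max_\omega b_\omega\le m^{-1/2}.
\end{equation}
Let $Z$ be the sum of the $z_kX_k$ over the indices satisfying (\ref{trim}). Then, for an absolute constant $C_0$,
\[
\E\big(\op{Z-n\E(z_1X_1)}-C_0\big)_+\le C_0m^{-2}.
\]
\end{proposition}

To reach any confidence level $1-e^{-t}$, we use the metric median of Nemirovski and Yudin; see \cite{HS}. Put $N=\lceil t/\log m\rceil$. If $N>n$, set $\tilde A=0$. Otherwise, form $N$ disjoint blocks of $n'=\lfloor n/N\rfloor$ observations. On each block compute (\ref{est}), with $n'$ in place of $n$ and $L\sqrt{n/n'}$ in place of $L$. Around each of the $N$ estimates, take the smallest closed spectral norm ball containing more than half of them. Let $\tilde A$ be an estimate whose ball has the least radius. For $t\le\log m$ we simply have $\tilde A=\hat A_{S,L}$.

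To obtain a low-rank estimator, we follow \cite{KLT} and set
\[
\hat A^\lambda=\mathop{\rm argmin}_A\big\{\|A-\tilde A\|_2^2+2\lambda\|A\|_1\big\}.
\]
This replaces each singular value $s$ of $\tilde A$ by $(s-\lambda)_+$.

\begin{theorem}\label{oracle}
Let $\Pi$ and $n\ge1$ be arbitrary, and let $S$ and $L>0$ satisfy
\begin{equation}\label{L}
L\ge15V(S),\qquad L^2\ge\sqrt m\,v_\omega\quad\text{for all }\omega\in S .
\end{equation}
There is an absolute constant $C_1$ such that
\[
\E\op{\hat A_{S,L}-A_0}\le\op{A_0\circ\one_{S^c}}+C_1L .
\]
Moreover, let $t>0$ and $\lambda\ge3\op{A_0\circ\one_{S^c}}+C_1L\sqrt{1+t/\log m}$. Then, with probability at least $1-e^{-t}$,
\begin{equation}\label{concl}
\op{\hat A^\lambda-A_0}\le2\lambda,\qquad\mathrm{rank}(\hat A^\lambda)\le\mathrm{rank}(A_0).
\end{equation}
\end{theorem}

On the event (\ref{concl}) we also have $\|\hat A^\lambda-A_0\|_q\le2\lambda\,(2\,\mathrm{rank}A_0)^{1/q}$ for all $q>0$.

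\begin{proof}
For the variables (\ref{zk}), we have $nL\,\E(z_1X_1)=A_0\circ\one_S$. By (\ref{moments}), $b_\omega\le v_\omega/L^2$ on $S$, and $b_\omega=0$ elsewhere. So (\ref{L}) implies (\ref{b}), and Proposition \ref{conc} gives the bound in expectation.

We next show that $\op{\tilde A-A_0}\le\lambda$ with probability at least $1-e^{-t}$. Suppose $N\le n$. Then $n/n'\le2N$, and (\ref{L}) holds on each block. By Proposition \ref{conc} and Markov's inequality, each block estimate lies within
\[
\rho=\op{A_0\circ\one_{S^c}}+5C_0L\sqrt{2N}
\]
of $A_0$, except with probability at most $(2m)^{-2}$. The probability that at least half of the blocks fail is at most $2^N(2m)^{-N}\le e^{-t}$. Outside this event, the selected ball has radius at most $2\rho$ and contains a successful estimate. Thus $\op{\tilde A-A_0}\le3\rho\le\lambda$ if $C_1$ is large enough.

Suppose $N>n$. For each line, the Cauchy--Schwarz inequality gives
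\[
|S\cap\ell|^2\le\sum_{\omega\in S\cap\ell}\pi_\omega^{-1}\le nV(S)^2/\tau^2 .
\]
By Schur's test, $\op{A_0\circ\one_S}\le L\sqrt N$, so again $\op{\tilde A-A_0}=\op{A_0}\le\lambda$.

Finally, $\op{\hat A^\lambda-\tilde A}\le\lambda$. If $\op{\tilde A-A_0}\le\lambda$, then by Weyl's inequality at most $\mathrm{rank}(A_0)$ singular values of $\tilde A$ exceed $\lambda$. This proves (\ref{concl}).
\end{proof}

\section{Matrix completion rates with the spectral norm}\label{S4}

We now choose $S$ and $L$. Take $w\in\mathcal W$ with $f(w)\le2\min f$. Finding $w$ is a convex program that does not involve the observations, and it can be solved in polynomial time. Put
\[
S_0=\{\omega:w_\omega\ge1/2\},\qquad\phi=B(S_0)+V(S_0),
\]
and
\begin{equation}\label{tuning}
S=\{\omega\in S_0:v_\omega\le a\phi\},\qquad L=15\phi .
\end{equation}

\begin{theorem}\label{upper}
Let $\Pi$ be arbitrary, $n\le m_1m_2$, and let $S,L$ be given by (\ref{tuning}). Then $\E\op{\hat A_{S,L}-A_0}\le C\Phi$. For $t>0$, take $\lambda=(6+15C_1)\phi\sqrt{1+t/\log m}$. Then, with probability at least $1-e^{-t}$,
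\[
\op{\hat A^\lambda-A_0}\le C\,\Phi\sqrt{1+\frac t{\log m}},\qquad\mathrm{rank}(\hat A^\lambda)\le\mathrm{rank}(A_0).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{dual}(i) and (iii), $a\sqrt m/3\le\Phi\le\phi\le4\Phi$. For $\omega\in S$ we get $\sqrt m\,v_\omega\le3\phi^2$. As $V(S)\le\phi$, condition (\ref{L}) holds. Since $V(S_0)^2\le\phi^2$, each line contains at most $\phi/a$ cells of $S_0\setminus S$. Schur's test gives
\[
\op{A_0\circ\one_{S^c}}\le B(S)\le B(S_0)+\phi\le2\phi .
\]
It remains to apply Theorem \ref{oracle}.
\end{proof}

In Example 1, no optimization and no restriction on $n$ are needed. Condition (\ref{L}) holds with $S$ the set of all cells and $L=15\tau\sqrt{m_1m_2M/(c_1n)}$. Theorem \ref{oracle} with $\lambda=C_1L\sqrt{1+t/\log m}$ gives the following improvement of (\ref{old}).

\begin{corollary}\label{cor}
Let $\pi_{ij}\ge c_1/(m_1m_2)$ for all $i,j$. For all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
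\[
\op{\hat A^\lambda-A_0}\le\frac{C(\sigma\vee a)}{\sqrt{c_1}}\sqrt{m_1m_2}\sqrt{\frac Mn\Big(1+\frac t{\log m}\Big)} .
\]
\end{corollary}

We turn to lower bounds. Let $\mathcal A(r,a)$ be the set of matrices of rank at most $r$ with entries in $[-a,a]$.

\begin{theorem}\label{lower}
Let $1\le n<m_1m_2$, and let the $\xi_k$ be $\mathcal N(0,\sigma^2)$ and independent of the $X_k$, with $\sigma\ge0$. There is an absolute constant $c>0$ such that
\[
\inf_{\hat A}\sup_{A_0\in\mathcal A(r,a)}\P_{A_0}\big(\op{\hat A-A_0}\ge c\rho\big)\ge\frac1{16}
\]
in each of the following cases, the infimum being over all estimators.
\begin{enumerate}
\item[(a)] $\Pi$ is arbitrary, $r\ge1$, and $\rho=\sqrt{m_1m_2}\,\min\big(a,\tau\sqrt{M/n}\big)$.
\item[(b)] $\Pi$ is arbitrary, $r=m_1\wedge m_2$, and $\rho=\Phi$.
\item[(c)] $\sigma\ge a$, $r\ge1$ and $\rho=\Phi$, and $\Pi$ either is monotone or has at most $r$ distinct rows and at most $r$ distinct columns.
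\end{enumerate}
\end{theorem}

Part (b) and Theorem \ref{upper} show that $\Phi$ is the minimax rate over bounded matrices for every $\Pi$. Part (a), Corollary \ref{cor} and the zero estimator give the exact rate in Example 1 for every rank and every noise level, with constants depending only on $c_1$. For small $r$ and outside the cases of Theorem \ref{lower}, we prove only that $\Phi$ is an upper bound. There, an estimator that exploits the rank may do better.

To illustrate part (c), let $m_1=m_2=d$, $\sigma=a=1$, $d\le n<d^2$ and $\pi_{ij}\propto(ij)^\gamma$ with $\gamma\ge0$. Put $s=d(d/n)^{1/(1+\gamma)}\in[1,d]$. With constants depending on $\gamma$, we have $v_{ij}\asymp s\,(sd/(ij))^\gamma$. Taking $i=\lfloor s\rfloor$ shows that $\Psi^2\gtrsim sd$. Conversely,
\[
\min(i,v_{ij})\le(i^\gamma v_{ij})^{1/(1+\gamma)}\lesssim s(d/j)^{\gamma/(1+\gamma)},
\]
and summing over $j$ gives $\Psi^2\lesssim sd$. The minimax rate on $\mathcal A(r,1)$ is therefore
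\[
d\,(d/n)^{1/(2+2\gamma)}\qquad\text{for every }r\ge1 .
\]
It is $o(d)$ as soon as $n/d\to\infty$. For $\gamma\ge1$, the bounds deduced from \cite{Min,CG} in the introduction are at least of order $\sqrt{v_{11}}\gtrsim d$, which the zero estimator already achieves.

\section{Proofs}\label{S5}

In the next two subsections we assume (\ref{b}) and extend the sample to $2n$ i.i.d.\ pairs. Write $[n]=\{1,\dots,n\}$. For $I\subset[2n]$, an index $k\in I$ is \emph{row-heavy in $I$} if the first sum in (\ref{trim}), taken over $l\in I$, exceeds one. \emph{Column-heavy} is defined by the second sum. Let $\K(I)$ be the set of indices of $I$ that are neither.

Call a set $F$ of indices \emph{light} if $\sum_{k\in F,\,\omega_k\in\ell}z_k^2\le1$ for every line $\ell$. Looking at the largest kept observation of each line shows that $\K(I)$ is light. Since the sums in (\ref{trim}) increase with $I$,
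\begin{equation}\label{mono}
\K(I)\cap I'\subset\K(I')\qquad\text{whenever }I'\subset I .
\end{equation}
We regard the $m$ lines as vertices, and each index $k$ as an edge joining row $i_k$ to column $j_k$. Sets of indices are then bipartite multigraphs. Two parallel edges count as a cycle.

\subsection{An intermediate result}

\begin{lemma}\label{joint}
Fix a nonempty $I\subset[2n]$, and let $d_i=|\{k\in I:i_k=i\}|$. Given $(\omega_k,z_k)_{k\in I}$, the probability that all $k\in I$ are row-heavy in $[2n]$ is at most
\[
\prod_id_i!\ \prod_{k\in I}6z_k^2 .
\]
The same holds with columns in place of rows.
\end{lemma}

\begin{proof}
An index with $z_k=0$ is never heavy, so assume $z_k\ne0$ on $I$. Below, $i$ ranges over the rows with $d_i\ge1$. Put $y_i=\min\{z_k^2:k\in I,\,i_k=i\}$ and $h=\sum_i1/y_i$. The event in question implies that, for each $i$,
\[
d_iy_i+\sum_{l\notin I}z_l^2\one\{i_l=i,\ z_l^2\le y_i\}>1 .
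\]
Dividing by $y_i$ and summing over $i$, we get $|I|+\sum_{l\notin I}U_l>h$, where
\[
U_l=\sum_i\frac{z_l^2}{y_i}\one\{i_l=i,\ z_l^2\le y_i\}\in[0,1].
\]
Conditionally, the $U_l$ are independent, $\E e^{U_l}\le e^{2\E U_l}$, and $\sum_l\E U_l\le h/100$ by (\ref{b}). By Markov's inequality, the probability is at most
\[
e^{|I|-h+h/50}\le e^{|I|}\prod_ie^{-1/(2y_i)}\le e^{|I|}\prod_id_i!\,(2y_i)^{d_i}.
\]
The result follows since $2e<6$.
\end{proof}

\subsection{Control of the stochastic errors}

Trimming destroys independence, so $Z$ cannot be symmetrized directly. We compare it with the sum obtained by trimming the double sample, which can be symmetrized. Lemma \ref{forest} bounds the difference between the two trimmings, and Lemma \ref{signs} bounds the symmetrized sum.

\begin{lemma}\label{forest}
Let $G$ be the set of indices that are row-heavy in $[2n]$. For any random light set $F\subset G$,
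\[
\E\Big(\Big\|\sum_{k\in F}z_kX_k\Big\|_\infty-7\Big)_+\le Cm^{-2}.
\]
The same holds with columns in place of rows.
\end{lemma}

\begin{proof}
We start with a deterministic bound, as in \cite[Lemma 3.3]{LLV}. Suppose the edges of $G$ are oriented with all out-degrees at most $D$. Let $F'$ consist of the edges of $F$ that leave a column. For unit vectors $x,y$,
\[
\sum_{k\in F'}|z_kx_{i_k}y_{j_k}|\le\Big(\sum_{k\in F'}z_k^2x_{i_k}^2\Big)^{1/2}\Big(\sum_{k\in F'}y_{j_k}^2\Big)^{1/2}\le\sqrt D .
\]
The edges leaving a row are treated symmetrically. The norm in the lemma is thus at most $2\sqrt D$.

Let $\mathcal E$ be the event that some component of $G$ has at least $12$ edges outside a spanning tree. Off $\mathcal E$, orient a spanning tree of each component towards a root, and the other edges arbitrarily. We may then take $D=12$, and $2\sqrt{12}<7$. On $\mathcal E$ we take $D=|G|$. Lemma \ref{joint} with $|I|=1$ gives $\E|G|\le12\sum_\omega b_\omega\le m$. By the Cauchy--Schwarz inequality, the expectation in the lemma is at most $2\sqrt{m\P(\mathcal E)}$. It remains to show that $\P(\mathcal E)\le Cm^{-5}$.

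On $\mathcal E$, take a spanning tree of such a component with exactly $12$ further edges, and repeatedly delete vertices of degree one. We obtain a connected subgraph of $G$ with some number $s$ of vertices, $s+11$ edges, and all degrees $d\ge2$. Since $\sum(d-2)=22$, we have $\prod d!\le2^s24^{22}$.

Such a subgraph is specified by four choices:
\begin{itemize}
\item a rooted plane tree with $s$ nodes, in at most $4^s$ ways;
\item $12$ pairs of nodes, in at most $s^{24}$ ways, such that all degrees become at least two;
\item an injective labelling of the nodes by lines, such that each edge joins a row to a column and so prescribes a cell;
\item distinct indices in $[2n]$ for the edges.
\end{itemize}
Fix all four. By Lemma \ref{joint}, the probability that the indices fall in the prescribed cells and are all row-heavy is at most $2^s24^{22}\prod_{\rm edges}(6b_\omega/n)$. Summing over the indices replaces each factor by $12b_\omega$. For the $12$ extra edges, we bound this by $12m^{-1/2}$. We then sum over the labels, from the leaves to the root. By (\ref{b}), each tree edge contributes at most $12/200=0.06$, and the root has $m$ labels. Hence
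\[
\P(\mathcal E)\le m\,(12m^{-1/2})^{12}\,24^{22}\sum_{s\ge2}8^ss^{24}(0.06)^{s-1}\le Cm^{-5}.\qedhere
\]
\end{proof}

\begin{lemma}\label{signs}
Let $F\subset\K([n])$ be determined by the $2n$ observations. Let $\varepsilon_k$ be independent uniform signs, independent of the observations. Then $R=\sum_{k\in F}\varepsilon_kz_kX_k$ satisfies $\E(\op R-42e)_+\le42e\,m^{-2}$.
\end{lemma}

\begin{proof}
We use the moment method, with a coding of walks in the spirit of \cite{FK}. Let $p=\lceil\log m\rceil$. Then $\op R^{2p}$ is at most the trace of the $2p$-th power of $\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$. Expand the trace and average over the signs. What remains is a sum over closed walks of length $2p$ in $F$ that cross every edge an even number of times. The weight of a walk is the product of $|z_k|$ over its steps. The weights are nonnegative, so we may enlarge $F$ to $\K([n])$.

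\emph{Coding.} Consider the multigraph formed by the edges of one walk. The \emph{parent edge} of a vertex other than the start is the edge by which it is first reached. The parent edges form a spanning tree. Call the other edges \emph{closing}, and let $g\le p$ be their number. Call an edge \emph{cyclic} if it lies on a cycle, and a \emph{bridge} otherwise.

Every cyclic edge lies on one of the $g$ cycles formed by a closing edge and the tree. So each vertex meets at most $2g$ cyclic edges. Every bridge is the parent edge of its endpoint farther from the start, and the walk crosses it alternately away from the start and back. Give each step one of the following $2g+4$ letters:
\begin{itemize}
\item[$\mathsf A$:] crossing a bridge away from the start;
\item[$\mathsf B$:] crossing a bridge back;
\item[$\mathsf C$:] the first crossing of a cyclic parent edge;
\item[$\mathsf D$:] the first crossing of a closing edge;
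\item[$\mathsf E_s$:] a repeated crossing of the $s$-th cyclic edge at the current vertex, in order of first crossing, where $1\le s\le2g$.
\end{itemize}
Let $k_1,\dots,k_g$ be the closing edges in order of appearance. Half of the crossings of each bridge have the letter $\mathsf A$. Each cyclic edge is crossed at least twice and has $|z_k|\le1$. The weight of the walk is therefore at most
\begin{equation}\label{weight}
\prod_{\text{steps }\mathsf A,\mathsf C}z_k^2\ \prod_{h=1}^gz_{k_h}^2 .
\end{equation}

\emph{Summation.} Fix the start, the word of letters and the distinct indices $k_1,\dots,k_g$. For each step $\mathsf D$, fix also an earlier time at which its endpoint was visited. There are at most $m(2g+4)^{2p}n^g(2p)^g$ such choices. Put $I=\{k_1,\dots,k_g\}$ and condition on the observations in $[n]\setminus I$. By (\ref{mono}), the edges used at steps $\mathsf A$ and $\mathsf C$ belong to the light set $\K([n]\setminus I)$, which is now fixed.

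Define a \emph{run} by reading the word from the start, as follows.
\begin{itemize}
\item At $\mathsf A$ or $\mathsf C$, follow any edge of $\K([n]\setminus I)$ at the current vertex.
\item At $\mathsf B$, follow the edge by which the current vertex was first reached.
\item At the $h$-th letter $\mathsf D$, move to the prescribed earlier vertex along a new formal edge, and record its cell $\omega^{(h)}$.
\item At $\mathsf E_s$, follow the $s$-th edge at the current vertex among those used at earlier steps $\mathsf C$ or $\mathsf D$.
\end{itemize}
Discard the run if an instruction cannot be carried out.

The set of runs does not depend on the observations in $I$. Choices occur only at steps $\mathsf A$ and $\mathsf C$. By lightness, the first product in (\ref{weight}) therefore sums to at most one over all runs. Each walk with the fixed data is reproduced by its own run, and for that run $\omega_{k_h}=\omega^{(h)}$ for all $h$. For each run, independence and (\ref{b}) give the conditional bound
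\[
\E\prod_{h=1}^gz_{k_h}^2\one\{\omega_{k_h}=\omega^{(h)}\}\le(m^{-1/2}/n)^g .
\]
Combining these estimates,
\[
\E\op R^{2p}\le m\sum_{g=0}^p(2g+4)^{2p}(2p\,m^{-1/2})^g .
\]
Since $m\ge e^{p-1}$, we have $2p\,m^{-1/2}\le5e^{-p/4}$. Also $(2g+4)e^{-g/8}\le8$ for all $g\ge0$. Each term of the sum is thus at most $5^p8^{2p}$. Using $m\le e^p$ and $p+1\le2^p$, we obtain $\E\op R^{2p}\le(640e)^p\le42^{2p}$. Finally, apply $(x-\rho)_+\le\rho(x/\rho)^{2p}$ with $\rho=42e$, and note that $e^{-2p}\le m^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conc}]
We first bound the bias. An index that is heavy in $[n]$ is heavy in $[2n]$. By Lemma \ref{joint} for rows and for columns,
\[
\P\big(1\notin\K([n])\mid\omega_1,z_1\big)\le\min(1,12z_1^2)\le4|z_1| .
\]
The entry $\omega$ of $\E Z-n\E(z_1X_1)$ is thus at most $4b_\omega$ in absolute value. Schur's test gives
\begin{equation}\label{bias}
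\op{\E Z-n\E(z_1X_1)}\le1/50 .
\end{equation}

Let $Z'$ be the independent copy of $Z$ built from the indices $n+1,\dots,2n$. Put $\K^*=\K([2n])$ and
\[
W=\sum_{k=1}^n\big(z_kX_k\one\{k\in\K^*\}-z_{n+k}X_{n+k}\one\{n+k\in\K^*\}\big).
\]
By (\ref{mono}), $\K([n])$ contains $\K^*\cap[n]$. The remainder $\K([n])\setminus\K^*$ is light. It splits into a set of indices that are row-heavy in $[2n]$ and a set of indices that are column-heavy in $[2n]$. The same applies to the second half of the sample. So $Z-Z'-W$ is a signed sum of four matrices covered by Lemma \ref{forest}.

Exchanging observations $k$ and $n+k$ preserves the law of the sample. It changes the sign of the $k$-th term of $W$ and leaves the other terms unchanged, since the rule (\ref{trim}) ignores the order of the observations. Hence $W$ has the law of $R-R'$, where
\[
R=\sum_{k\in\K^*\cap[n]}\varepsilon_kz_kX_k
\]
and $R'$ has the same law as $R$. Lemma \ref{signs} applies to $R$. By the triangle inequality and the subadditivity of $x\mapsto x_+$,
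\[
\E(\op{Z-Z'}-28-84e)_+\le Cm^{-2}.
\]
Jensen's inequality, conditionally on $Z$, allows us to replace $Z'$ by $\E Z$. Together with (\ref{bias}), this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use Assouad's method \cite[Chapter 2]{Tsy}, with one sign for each column.

\begin{lemma}\label{assouad}
In the setting of Theorem \ref{lower}, let $H\ne0$ be admissible and let $\hat A$ be any estimator.
\begin{enumerate}
\item[(i)] If $\sigma\ge a$, there is $A_0\in\mathcal A(\mathrm{rank}H,a)$ for which $\op{\hat A-A_0}\ge\op H/12$ with probability at least $1/8$.
\item[(ii)] If $\sigma<a$, there is $A_0\in\mathcal A(m_1\wedge m_2,a)$ for which $\op{\hat A-A_0}\ge\op H/12-4a\sqrt M$ with probability at least $1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume that $H$ is column-admissible, that is, $\sum_in\pi_{ij}H_{ij}^2\le\tau^2$ for all $j$. Let $\theta$ be uniform on $\{-1,1\}^{m_2}$ and put $A_\theta=\frac14H\,\mathrm{diag}(\theta)$. In case (i), take $A_0=A_\theta$. In case (ii), given $\theta$, let $A_0$ have independent entries in $\{-a,a\}$ and mean $A_\theta$. It suffices to prove the bounds on average over these priors.

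Let $Q_\theta$ be the law of the data given $\theta$, and let $\theta'$ differ from $\theta$ only in coordinate $j$. In case (i), the Kullback--Leibler divergence is
\[
K(Q_\theta,Q_{\theta'})=\frac n{2\sigma^2}\sum_i\pi_{ij}\frac{H_{ij}^2}4\le\frac{\tau^2}{8\sigma^2}\le\frac14 .
\]
In case (ii), given the design, the data are a randomization of the observed entries of $A_0$. Cell $(i,j)$ is observed with probability at most $n\pi_{ij}$. For $0\le x\le1/4$, the divergence between signs with means $x$ and $-x$ is $x\log\frac{1+x}{1-x}\le3x^2$. Hence
\[
K(Q_\theta,Q_{\theta'})\le3\sum_in\pi_{ij}\frac{H_{ij}^2}{16a^2}\le\frac38 .
\]
In both cases, Pinsker's inequality bounds the total variation distance by $1/2$. So any estimator of $\theta_j$ errs with probability at least $1/4$.

Let $u\ge0$ be a unit vector such that $y=H^\top u$ has $|y|_2=\op H$. Let $\hat\theta_j\in\{-1,1\}$ be the sign of $(\hat A^\top u)_j$, and put $T=\sum_jy_j^2\one\{\hat\theta_j\ne\theta_j\}$. Then $T\le\op H^2$ and $\E T\ge\op H^2/4$. So $T\ge\op H^2/8$ with probability at least $1/8$, and on this event
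\[
|(\hat A-A_\theta)^\top u|_2\ge\sqrt T/4\ge\op H/12 .
\]
This proves (i). In case (ii), $\E|(A_0-A_\theta)^\top u|_2^2\le a^2m_2$ by conditional independence. Thus $|(A_0-A_\theta)^\top u|_2>4a\sqrt M$ with probability at most $1/16$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Assume $m_2=M$. Then $m_2\ge2$, because $m_1m_2>n\ge1$.

Suppose $\sigma\ge a$. At least half of the columns have probability at most $2/m_2$. Let $H$ equal $\min(a,\tau\sqrt{m_2/(2n)})$ on these columns and zero elsewhere. It is admissible, has rank one, and $\op H\ge\rho/2$. Apply Lemma \ref{assouad}(i).

Suppose $\sigma<a$. Let $s=\min(m_1,\lfloor m_1m_2/n\rfloor)\ge1$, and let $x$ be the indicator vector of the $s$ least probable rows. Take $A_0=ax\theta^\top$, with $\theta$ uniform on $\{-1,1\}^{m_2}$. The $s$ rows have total probability at most $s/m_1$. By Jensen's inequality, the expected number of columns with no observation in these rows is at least
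\[
m_2\Big(1-\frac s{m_1m_2}\Big)^n\ge m_2\,4^{-ns/(m_1m_2)}\ge\frac{m_2}4,
\]
where we used $s/(m_1m_2)\le1/2$. For each such column, $\theta_j$ is still uniform given the data. Hence the signs of the coordinates of $\hat A^\top x$ differ from $\theta$ in at least $m_2/8$ places on average. They therefore differ in at least $m_2/16$ places with probability at least $1/16$. On this event,
\[
\op{\hat A-A_0}\ge\frac{|(\hat A-A_0)^\top x|_2}{\sqrt s}\ge\frac{a\sqrt{sm_2}}4\ge\frac\rho8 .
\]

(b) By Proposition \ref{dual}(ii), some admissible $H$ has $\op H\ge\Phi/6$. If $\sigma\ge a$, apply Lemma \ref{assouad}(i). If $\sigma<a$ and $\Phi\ge576a\sqrt M$, Lemma \ref{assouad}(ii) gives the lower bound $\Phi/144$. If $\Phi<576a\sqrt M$, use (a), whose rate is at least $a\sqrt M$ since $n<m_1m_2$.

(c) For monotone $\Pi$, combine Proposition \ref{dual}(iv) with Lemma \ref{assouad}(i). In the block case, take an admissible $H$ with $\op H=\Lambda$, say a column-admissible one. Let $u\ge0$ be a leading left singular vector of $H$. In each group of identical columns of $\Pi$, replace all the columns of $H$ by the one having the largest inner product with $u$. The resulting matrix is admissible, has rank at most $r$, and has norm at least $\Lambda\ge\Phi/6$. Lemma \ref{assouad}(i) concludes the proof.
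\end{proof}

\end{document}
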